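\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Def}{Def}

\title{A $2^{\widetilde O(k^2/\eps^2)}$-Time PTAS for $\ell_1$ Low Rank Approximation\\ and Matching Lower Bounds}
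\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to find a $(1+\eps)$-approximate rank-$k$ approximation of an $n\times d$ matrix in the entrywise $\ell_1$ norm. Mahankali and Woodruff obtain a matrix of rank $3k$ in time $2^{\widetilde O(k^2/\eps^6+k/\eps^9)}+\poly(nd)$. For the constrained problem, in which the output columns must lie in a given subspace, they prove a $2^{k^{\Omega(1)}}$ lower bound assuming both the Small Set Expansion Hypothesis and the Exponential Time Hypothesis (ETH).

We give an algorithm for both problems which outputs a matrix of rank at most $k$, has no additive error, and runs in time
$$2^{O(k^2\eps^{-2}\log^3(k/\eps))}+\poly(nd).$$
Assuming only randomized ETH, we then show that the exponent $k^2/\eps^2$ is optimal up to logarithmic factors, jointly in $k$ and $\eps$. This holds for the unconstrained problem when $\eps\le k^{-1/2}/\polylog k$, and for the constrained problem when $\eps\le 1/\polylog k$. The lower bounds apply even to estimating the optimal cost with additive error $\eps\|A\|_1$.
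\end{abstract}

\section{Introduction}

Low rank approximation under the norm $\|A\|_1=\sum_{i,j}|A_{ij}|$ is a standard robust replacement for the singular value decomposition. We state it together with the constrained version studied by Mahankali and Woodruff \cite{MW}.

\begin{problem}\label{prob}
Given $A\in\R^{n\times d}$, an integer $k$, and a subspace $\cW\subseteq\R^n$, minimize $\|A-L\|_1$ over matrices $L$ of rank at most $k$ whose columns lie in $\cW$. The minimum is denoted by $\OPT$. The problem is \emph{unconstrained} if $\cW=\R^n$.
\end{problem}

The unconstrained problem is NP-hard already for $k=1$ \cite{GV}. Song, Woodruff and Zhong \cite{SWZ} gave the first approximation algorithms. Ban et al.\ \cite{Ban} gave a $(1+\eps)$-approximation in time $n^{\poly(k/\eps)}$ for polynomially bounded integer entries. The algorithm of \cite{MW} runs in time $2^{\poly(k/\eps)}+\poly(nd)$, and pays for this with either output rank $3k$ or an additive error. Later work on $(1+\eps)$-approximation treats the $\ell_p$ norm with $p>2$ \cite{WY,ABH}.

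The known lower bounds are far from these running times. Under ETH the exponent must grow roughly linearly in $1/\eps$ (see \cite{SWZ,MW}). For the constrained problem it must grow as some unspecified power of $k$, if one also assumes the Small Set Expansion Hypothesis (SSEH) \cite{MW}. Neither bound says how the two parameters interact.

\begin{center}
\emph{\textbf{Question:} What is the correct exponent, as a function of $k$ and $\eps$, in the running time of a $(1+\eps)$-approximation algorithm for $\ell_1$ low rank approximation?}
\end{center}

\subsection{Our Results}

\subsubsection{A Faster PTAS with No Extra Rank}

\begin{theorem}[Algorithm]\label{thm:alg}
There is a randomized algorithm for Problem \ref{prob} which, with probability at least $2/3$, outputs a feasible $\widehat A$ with $\|A-\widehat A\|_1\le(1+\eps)\OPT$. Its running time is $2^{O(k^2\eps^{-2}\log^3(2k/\eps))}$ plus a polynomial in the input length.
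\end{theorem}

\subsubsection{Matching Hardness}

Randomized ETH asserts that, for some $c>0$, no bounded-error algorithm decides 3SAT with $s$ clauses in time $2^{cs}$. This is equivalent to the usual form by \cite{IPZ}.

\begin{theorem}[Reduction]\label{thm:red}
There are constants $k_0$ and $C$ with the following property. Let $k\ge k_0$, $0<\eps<1/2$ and $\Lambda=\log(k/\eps)$. In each case below, a randomized reduction running in time $2^{O(\Lambda^2)}$ maps a 3CNF formula with at most $k^2/(\eps^2\Lambda^C)$ clauses to an instance of Problem \ref{prob}. With probability at least $0.8$, any estimate of $\OPT$ with error at most $\eps\|A\|_1$ decides satisfiability.
\begin{enumerate}
\item[(a)] If $\eps\le k^{-1/2}\Lambda^{-C}$, the reduction produces an unconstrained instance.
\item[(b)] If $\eps\le\Lambda^{-C}$, the reduction produces a constrained instance.
\end{enumerate}
\end{theorem}

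\begin{corollary}[Optimality of the Exponent]\label{cor}
Assume randomized ETH. Then no $(1+\eps)$-approximation algorithm runs in time $(nd)^{O(k^2\eps^{-2}/\log^{C+3}(k/\eps))}$ on any one of the following families of instances:
\begin{itemize}
\item unconstrained, with $\eps=k^{-a}$ for a fixed $a>1/2$, or with $k=k_0$ and $\eps\to0$;
\item constrained, with $\eps=k^{-a}$ for a fixed $a>0$, or with $\eps=(2\log k)^{-C}$.
\end{itemize}
\end{corollary}
\begin{proof}
Given $s$ clauses, take the smallest $k$ in the family (the smallest integer $1/\eps$, if $k=k_0$) with $k^2/(\eps^2\Lambda^C)\ge s$. Then $\Lambda=\Theta(\log s)$ and $\log(nd)=O(\Lambda^2)$. Since $\OPT\le\|A\|_1$, the algorithm would decide 3SAT in time $2^{O(s/\log s)}$.
\end{proof}

In particular, for the unconstrained problem the exponent cannot be replaced by $k^{1.99}/\eps^2$, by $\poly(k)/\eps^{1.99}$, or by $\poly(k)+1/\eps^2$. For the constrained problem it cannot even be replaced by $k^{1.99}\poly(1/\eps)$. As the reduction tolerates additive error, the constrained algorithm of \cite{MW} has the optimal power of $k$ in its exponent. We do not settle the unconstrained problem for $\eps\gg k^{-1/2}$, or either problem for constant $\eps$.

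\begin{table}[h]
\centering
\begin{tabular}{|c c c l|}
\hline
Paper & Rank & Logarithm of time & Notes\\ \hline
\cite{Ban} & $k$ & $\poly(k/\eps)\log n$ & bounded integer entries\\
\cite{MW} & $3k$ & $\widetilde O(k^2/\eps^6+k/\eps^9)$ & rank $k$ with additive error\\
Theorem \ref{thm:alg} & $k$ & $\widetilde O(k^2/\eps^2)$ & all $k$ and $\eps$\\ \hline
\cite{MW} & $k$ & $k^{\Omega(1)}$ & constrained, $O(1)$-approximation, SSEH and ETH\\
Corollary \ref{cor} & $k$ & $\widetilde\Omega(k^2/\eps^2)$ & ranges above, randomized ETH\\ \hline
\end{tabular}
\caption{Upper bounds (top) and lower bounds (bottom), omitting polynomial factors in the input length.}
\end{table}

\subsection{Our Techniques}

\paragraph{The Algorithm.}
Following \cite{SWZ,Ban,MW}, we guess a sketch of an optimal factor, measured relative to a crude approximation $B$. Our sketch is a sample of $m=\widetilde O(k/\eps^2)$ columns drawn by Lewis weights. That many samples are known to suffice for one $\ell_1$ regression problem \cite{CD,PPP}. We need a bound in expectation, so that it can be summed over all rows.

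The Lewis weights of the optimum are unknown. We show that each sampled column either appears in a pool of $\poly(k/\eps)$ columns drawn using $B$, or may be treated as a zero column of the input. The guess is used only to name a subspace of $\R^m$ of dimension at most $k$. We never add $B$ back, so the rank does not grow.

\paragraph{The Reduction.}
We store one Boolean variable in each entry of an $N\times k$ factor, where $N\approx k/\eps^2$. A routing network converts a PCP into constraints that respect this grid; routing is used similarly in \cite{PS}, and see \cite{Marx} for related embeddings in parameterized complexity. By repeating rows and columns with random entries, we can attach a convex loss to each matrix entry. This extends the use of Hadamard blocks to simulate ignored entries in \cite{GV}.

Convex losses confine the variables to a box and enforce linear equations. A small random tilt of the losses creates a quadratic reward, which drives the variables to the corners of the box. The losses are nearly flat near zero, so this reward has order $\sqrt{k/N}$ rather than $k/N$. This gives the exponent $2$ on $1/\eps$.

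The main difficulty is that a few huge entries can collect a quadratic reward at almost no $\ell_1$ cost. We prove that every cheap solution is close to an intended one in \emph{nuclear norm}. Without constraints, the proof uses the fact that giving up one dimension costs about $1/\sqrt k$, which explains the range in (a). With constraints, sparse random sums at all scales detect the huge entries directly.

\subsection{Paper Outline}
Section \ref{sec:alg} proves Theorem \ref{thm:alg}, and Section \ref{sec:hard} proves Theorem \ref{thm:red}. The sections are independent, and their auxiliary notation is local.

\section{$(1+\eps)$-Approximation with Rank $k$ in $2^{\widetilde O(k^2/\eps^2)}$ Time}\label{sec:alg}

We transpose the input, so that the \emph{rows} of a feasible matrix lie in $\cW\subseteq\R^d$. It suffices to obtain ratio $1+O(\eps)$ for $\eps\le1/16$.

\subsection{Preliminaries: Bases, Lewis Weights and Initialization}

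We write $A^i$ for a row, $A_j$ for a column and $\col(A)$ for the column space. We use the following published facts.

\begin{enumerate}
\item[(F1)] Every finite-dimensional normed space has an Auerbach basis: a basis of unit vectors whose coordinate functionals have norm $1$. For a subspace of $\ell_1^n$ of dimension at most $k$, one can compute in polynomial time a \emph{conditioned basis}, whose vectors have norm at most $1$ and whose coordinate functionals have norm at most $\kappa_0=\poly(k)$ \cite{DDHKM}.
\item[(F2)] For every subspace $\cV\subseteq\R^d$ of dimension $r\ge1$, there are a probability vector $\lambda$ and vectors $\phi_j\in\R^r$ with $\|\phi_j\|_2^2=r$, $\sum_j\lambda_j\phi_j\phi_j^T=I$ and $\cV=\{(\lambda_j\langle\phi_j,x\rangle)_j:x\in\R^r\}$ \cite{Lewis}. The vector $v\in\cV$ has parameter $x=\sum_jv_j\phi_j$, so $|v_j|\le r\lambda_j\|v\|_1$. If $r=0$ we set $\lambda=0$.
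\item[(F3)] Every matrix has a set of at most $r$ rows such that projecting onto their span gives Frobenius error at most $\sqrt{r+1}$ times the best rank-$r$ error \cite{DRVW}.
\item[(F4)] A $\poly(k)$-approximation $B_0$ of rank at most $k$ for the unconstrained problem can be found in polynomial time with probability $0.99$ \cite[Appendix C]{MW}.
\end{enumerate}

To make $B_0$ feasible, write $B_0=XY$ with $X$ a conditioned basis. By Hahn--Banach, $Y^a=z_a^TB_0$ for some $\|z_a\|_\infty\le\kappa_0$. If $L^*$ is optimal, then $Y^a$ is within $\kappa_0\|B_0-L^*\|_1$ of $z_a^TL^*\in\cW$. Replacing each $Y^a$ by its nearest point in $\cW$ therefore gives a feasible $B$ with
$$\OPT\le\Gamma:=\|A-B\|_1\le\alpha\,\OPT,\qquad\alpha=\poly(k).$$
We may assume $\Gamma>0$.

Let $s_j$ be the maximum of $|v_j|$ over vectors $v$ in the row space of $B$ with $\|v\|_1\le1$. It is computed by a linear program, and $\sum_js_j\le k$ by (F2). By duality, $B_j=Bc^{(j)}$ for some $\|c^{(j)}\|_\infty\le s_j$. Fix a probability vector $q$ with
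\begin{equation}\label{eq:q}
q_j\ge\frac{\|A_j-B_j\|_1}{2\Gamma}+\frac{s_j}{2k}.
\end{equation}

\subsection{Lewis Weight Sampling for Many Regressions}

\begin{lemma}[Regression in Expectation]\label{lem:sample}
Let $\cV$ have dimension at most $k$, and let $\lambda$ be as in (F2). Let $\pi_j\ge\lambda_j/2$ with $\sum_j\pi_j\le1$. Let $S$ have $m=\lceil C_1k\eps^{-2}\log^2(k/\eps)\rceil$ independent columns, where $C_1$ is a large constant. Each column equals $e_j/(m\pi_j)$ with probability $\pi_j$, and is zero with the remaining probability.

Fix row vectors $b_1,\dots,b_n$. With probability $0.9$, we have $\|vS\|_1\ge\|v\|_1/2$ for all $v\in\cV$, and the following implication holds. If $v_i\in\cV$ and $\delta_i\ge0$ satisfy
\begin{equation}\label{eq:near}
\|(b_i-v_i)S\|_1\le\|b_iS\|_1+2\delta_i+2\eps\|v_i\|_1\quad\text{for all }i,
\end{equation}
then $\sum_i\|b_i-v_i\|_1\le(1+O(\eps))\sum_i\|b_i\|_1+16\sum_i\delta_i$.
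\end{lemma}
\begin{proof}
For a row vector $b$, define
$$D_b(R)=\sup_{v\in\cV,\ \|v\|_1\le R}\Big|\|(b-v)S\|_1-\|bS\|_1-\|b-v\|_1+\|b\|_1\Big|.$$
We first show that $\E D_b(R)^2=O(R^2k\log(2k)/m)$, an estimate in the style of \cite{Tal}. By symmetrization and the contraction principle \cite{LT},
$$\E D_b(R)^2\le16R^2\,\E\sup_{v\in\cV,\ \|v\|_1\le1}\langle vS,\xi\rangle^2,\qquad\xi\text{ uniform in }\{\pm1\}^m.$$
Draw a multiset $J$ of $\poly(k)$ indices from $\lambda$. Hoeffding's inequality over a net shows that some outcome satisfies $\Sigma:=\E_{t\in J}\phi_t\phi_t^T\succeq I/2$ and $\E_{t\in J}|\langle\phi_t,x\rangle|\le2\sum_j\lambda_j|\langle\phi_j,x\rangle|$ for all $x$. Since $x=\E_{t\in J}\langle\phi_t,x\rangle\Sigma^{-1}\phi_t$, the unit ball of $\cV$ lies in twice the symmetric convex hull of the vectors $\psi_t=(\lambda_j\phi_j^T\Sigma^{-1}\phi_t)_j$, $t\in J$. Each $\langle\psi_tS,\xi\rangle$ is a sum of independent centered terms bounded by $4k/m$, with total variance at most $8k/m$. Bernstein's inequality and a union bound over $J$ give the estimate.

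Taking $b=0$ shows that $\|vS\|_1\ge\|v\|_1/2$ on $\cV$ with probability $0.99$. Call this event $\mathcal E$.

Now fix $i$ and drop the subscript. Let $x_l=|(bS)_l|$ and $T=\sum_lx_l-\max_lx_l$. Then $T^2\le\sum_{l\ne l'}x_lx_{l'}$, so $\E T^2\le\|b\|_1^2$. Every coordinate of $vS$ is at most $2k\|v\|_1/m\le\|v\|_1/16$ in absolute value. Treating the largest $x_l$ separately, on $\mathcal E$ we get
$$\|(b-v)S\|_1-\|bS\|_1\ge\tfrac38\|v\|_1-2T.$$
Thus \eqref{eq:near} implies $\|v\|_1\le8(T+\delta)$. We bound the increase $\|b-v\|_1-\|b\|_1$ in three cases.
\begin{itemize}
\item If $T\le\delta$, which includes the case $b=0$, it is at most $16\delta$.
\item If $T>\delta$ and $T>\|b\|_1/\eps$, it is at most $16T\le16\eps T^2/\|b\|_1$.
\item Otherwise, let $D^*$ be the maximum of $D_b(R)/R$ over $R=2^{t+4}\|b\|_1$ with $0\le t\le\lceil\log_2(1/\eps)\rceil$. The increase is at most $2\delta+32\eps T+32D^*(T+\|b\|_1)$.
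\end{itemize}
Our choice of $m$ gives $\E(D^*)^2\le\eps^2$. Hence on $\mathcal E$ the increase is at most $16\delta+\Xi$, where $\Xi\ge0$ depends only on $b$ and $S$, and $\E\Xi=O(\eps)\|b\|_1$ by Cauchy--Schwarz. Sum over $i$ and apply Markov's inequality.
\end{proof}

\subsection{Algorithm and Analysis}

Let $m$ be as in Lemma \ref{lem:sample} and $H=\lceil8k\alpha/\eps\rceil$. Let $\zeta=1/\poly(k/\eps)$ be sufficiently small.

\begin{algorithm}[h]
\caption{A $(1+O(\eps))$-approximation of rank at most $k$.}\label{alg}
\begin{enumerate}
\item Compute $B$, $\Gamma$ and $q$. Let $Y$ be the coefficient matrix of $B$ in a conditioned basis of $\col(B)$, padded with zeros to $2k$ rows. Draw a pool of $100mH$ independent indices from $q$.
\item Enumerate all $S_0\in\R^{d\times m}$ in which each column is zero or equals $2e_j/(mhq_j)$, for some $j$ in the pool and some $h\in[H]$.
\item Enumerate all $2k\times m$ matrices $D$ whose entries are multiples of $\zeta\Gamma$ of absolute value at most $302\kappa_0\Gamma$. Enumerate all subspaces $\cV'$ spanned by at most $k$ rows of $YS_0+D$.
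\item For each choice, let $Z^i$ minimize $\|A^iS_0-z\|_1$ over $z\in\cV'$. Then minimize $\|A-\widehat A\|_1$ over matrices with columns in $\col(Z)$ and rows in $\cW$.
\item Return the best $\widehat A$ found.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Every candidate is feasible. There are $2^{O(km\log(k/\eps))}$ choices, and each is processed by linear programming. The inequality $xy\le x^2+y^2$ gives the stated running time. It remains to exhibit a good choice.

Put $\sigma=\eps\Gamma/(\alpha k)$, and let $L$ minimize $\|A-L\|_1+\sigma\rank(L)$ over feasible matrices. Then $\|A-L\|_1\le(1+\eps)\OPT$, and $\Delta=L-B$ has $\|\Delta\|_1\le3\Gamma$. Let $\cV$ be the row space of $L$, let $r=\dim\cV$, and take $\lambda$ from (F2).

\begin{claim}\label{cl:reg}
Every $v\in\cV$ equals $z^TL$ for some $z$ with $\|z\|_\infty\le\|v\|_1/\sigma$.
\end{claim}
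\begin{proof}
Write $v=z_0^TL\ne0$. If $x\in\col(L)$ and $z_0^Tx=1$, then $L-xv=(I-xz_0^T)L$ is feasible and has smaller rank. By minimality, $\|x\|_1\|v\|_1\ge\sigma$. So $z_0$ has norm at most $\|v\|_1/\sigma$ as a functional on $\col(L)$. Extend it by Hahn--Banach.
\end{proof}

\emph{The sample.} Call $j$ \emph{regular} if $q_j>0$ and $\lambda_j\le Hq_j$. For regular $j$, put $h_j=\max(1,\lceil\lambda_j/q_j\rceil)$ and $\pi_j=h_jq_j/2$. For other $j$, put $\pi_j=\lambda_j/2$. Then $\sum_j\pi_j\le1$; give the remaining probability to a dummy index.

We couple the matrix $S$ of Lemma \ref{lem:sample} with the pool. When a pool draw is a regular index $j$, output $j$ with probability $h_j/(2H)$. On disjoint events, and regardless of the draw, output each irregular or dummy index $j'$ with probability $\pi_{j'}/H$. Each draw then yields an output with probability $1/H$, and the outputs are independent with law $\pi$. With probability $0.99$ there are at least $m$ outputs, and we form $S$ from the first $m$.

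Let $S_0$ be $S$ with its irregular columns set to zero. This matrix is enumerated. Since $\E\|\Delta S\|_1\le3\Gamma$, we have $\|\Delta S\|_1\le300\Gamma$ with probability $0.99$. Assume this event and the conclusion of Lemma \ref{lem:sample} for $b_i=A^i-L^i$. The total failure probability, including (F4), is at most $0.13$.

For the analysis, let $\widetilde S$ be $S$ with each irregular column $e_j/(m\pi_j)$ replaced by $(e_j-c^{(j)})/(m\pi_j)$. Irregular indices have $q_j\le2\pi_j/H$. By \eqref{eq:q}, they satisfy $s_j\le4k\pi_j/H$ and $\|(A-B)(e_j-c^{(j)})\|_1\le(2q_j+s_j)\Gamma\le8k\Gamma\pi_j/H$. Therefore
\begin{equation}\label{eq:tilde}
B\widetilde S=BS_0,\qquad\|A(\widetilde S-S_0)\|_1\le\eps\,\OPT,\qquad\|x(\widetilde S-S)\|_1\le\tfrac\eps2\|x\|_1\ \text{ for all rows }x.
\end{equation}
In particular, $\|\Delta\widetilde S\|_1\le301\Gamma$.

\emph{The subspace.} Let the rows of $\Phi_1$ be norm-preserving extensions of the coordinate functionals of the conditioned basis of $\col(B)$. Let the rows of $\Phi_2$ extend the Auerbach functionals of the quotient $(\col(B)+\col(L))/\col(B)$. Stack them and pad with zeros to obtain $\Phi\in\R^{2k\times n}$. Its entries are bounded by $\kappa_0$, and $\Phi B=Y$.

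Each $x\in\col(L)$ is within $\|\Phi_2x\|_1$ of some $x'\in\col(B)$, and $\|x'\|_1\le\|\Phi_1x'\|_1\le\|\Phi_1x\|_1+k\kappa_0\|\Phi_2x\|_1$. Hence
\begin{equation}\label{eq:phi}
\|x\|_1\le2k\kappa_0\|\Phi x\|_1\qquad\text{for all }x\in\col(L).
\end{equation}
The matrix $\Phi L\widetilde S=YS_0+\Phi\Delta\widetilde S$ has rank at most $r$, and some enumerated $YS_0+D$ is entrywise within $\zeta\Gamma$ of it. By (F3), some enumerated $\cV'$ of dimension at most $r$ has an orthogonal projection $P$ with $\|\Phi L\widetilde S(I-P)\|_F\le\poly(m)\zeta\Gamma$. By \eqref{eq:phi} and the choice of $\zeta$,
\begin{equation}\label{eq:P}
\|L\widetilde S(I-P)\|_1\le\eps\sigma.
\end{equation}
Put $\Theta=\widetilde SP$. Claim \ref{cl:reg}, \eqref{eq:tilde} and \eqref{eq:P} give $\|v\Theta-vS\|_1\le2\eps\|v\|_1$ for all $v\in\cV$. Since $\|vS\|_1\ge\|v\|_1/2$, the map $v\mapsto v\Theta$ is injective, and so it is a bijection from $\cV$ to $\cV'$.

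\emph{The cost.} Write $Z^i=(L^i+v_i)\Theta$ with $v_i\in\cV$. For every $v\in\cV$,
$$A^iS_0-(L^i+v)\Theta=(b_i-v)S+v(S-\Theta)+\Big[A^i(S_0-\widetilde S)+L^i\widetilde S(I-P)+b_i(\widetilde S-S)\Big].$$
Let $\delta_i$ be the $\ell_1$ norm of the bracket. By \eqref{eq:tilde} and \eqref{eq:P}, $\sum_i\delta_i\le3\eps\,\OPT$. Comparing the minimizer $v=v_i$ with $v=0$ yields \eqref{eq:near}. By Lemma \ref{lem:sample}, the matrix with rows $L^i+v_i$ has cost at most $(1+O(\eps))\OPT$. Its rows lie in $\cV\subseteq\cW$. Its columns lie in $\col(Z)$, because its rows are the images of the rows of $Z$ under one linear map. Step 4 therefore finds a solution at least as good.
\end{proof}

\section{Hardness: $2^{\widetilde\Omega(k^2/\eps^2)}$ Time Is Necessary}\label{sec:hard}

Let $N$ be the largest power of two not exceeding $k/(\eps^2(2\Lambda)^{110})$, where logarithms are to base $2$. Define
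$$\ell=\log N,\qquad\kappa=\sqrt{k/N},\qquad\tau=\ell^2,\qquad\theta=\ell^{-3},\qquad\beta=\ell^{-21},\qquad\gamma=\beta^2\kappa/4.$$
Since $\ell\le2\Lambda$, we have $\eps\le\kappa\ell^{-55}$. For large $C$, we have $N\ge k\ell^5$ in both cases of Theorem \ref{thm:red}, and $N\ge k^2$ in case (a). Increasing $k_0$ makes $N$ as large as we need. In this section $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the nuclear norm. The nuclear norm is at most the sum of the Euclidean norms of the columns, and likewise of the rows.

\subsection{Background: Short PCPs and Routing}

Dinur's theorem \cite{Dinur}, followed by degree reduction \cite{PY}, maps a 3CNF formula with $s$ clauses in polynomial time to a formula $\psi$ with $s\polylog s$ clauses of three literals each. Every variable occurs $O(1)$ times. Satisfiability is preserved, and in the unsatisfiable case every assignment violates a constant fraction of the clauses of $\psi$.

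Bene\v{s}'s theorem \cite{Benes} writes any permutation of $\{0,1\}^w$, in time $\poly(2^w)$, as a composition of $2w-1$ layers. Each layer has a direction $j$ and swaps some of the pairs $\{x,x\oplus e_j\}$.

\subsection{Writing a Formula on an $N\times k$ Grid}

\begin{lemma}[Grid Form of 3SAT]\label{lem:grid}
From the input formula one can construct the following in randomized $\poly(N)$ time:
\begin{itemize}
\item a box $\cX=\prod_{i,a}I_{ia}\subseteq[-1,1]^{N\times k}$;
\item a $\{0,\pm1\}$ matrix $E$ with $k$ rows, at most $k$ columns, $O(1)$ nonzeros per column, and $\|E\|^2=O(\ell)$;
\item a $\{0,1\}$ matrix $J$ with $N$ rows, $O(1)$ nonzeros per row and column, and $JJ^T\succeq I$;
\item a number $R$ such that $\Def(X):=R-\|J^TX\|_F^2\ge0$ on $\cX$.
\end{itemize}
If the formula is satisfiable, then with probability $0.9$ some $X\in\cX$ has $XE=0$, $\Def(X)=0$ and $\|X^TX\|_F^2=O(\ell^2N^2k)$. Otherwise, every $X\in\cX$ satisfies
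\begin{equation}\label{eq:gridno}
\|XE\|_F^2+\ell\Def(X)=\Omega(Nk/\ell^2).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The network.} Let $K$ be a power of two of order $k/\log k$, with a sufficiently small constant. Let $W$ be the largest power of two not exceeding $NK/(4\ell)$, so that $W=\Omega(Nk/\ell^2)$. Let $b$ be a sufficiently large constant power of two.

Take as many disjoint copies of $\psi$ as fit into $W/b$ variables; for large $C$, at least one fits. Pad with dummy variables. There are $\Omega(W)$ clauses, and at most $W/4$. Negate each variable throughout the formula, independently with probability $1/2$.

Group $W$ wires into bundles of $K$, and index the positions in a bundle by $\{0,1\}^{\log K}$. We use three kinds of nodes.
\begin{itemize}
\item A \emph{source} holds $K$ variables. It has $b$ outgoing bundles, each required to equal the first.
\item A \emph{sink} has four incoming bundles. At each position it checks at most one clause, on the first three bundles.
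\item The \emph{switches} implement a Bene\v{s} network that delivers the right variables to each clause. A switch handles one bundle in a layer whose direction is a position bit, and a pair of bundles otherwise. It requires each outgoing wire to equal a prescribed incoming wire.
\end{itemize}
There are at most $(2W/K)\log W\le N$ nodes; add isolated nodes to reach $N$. The bundles between consecutive layers are the edges of a bounded-degree multigraph. Color its nodes properly with $O(1)$ colors. Color its edges with $O(1)$ colors so that distinct edges with equal or adjacent endpoints get different colors.

\emph{The grid.} Rows are nodes. The \emph{main coordinates} are the pairs (edge color, position). In row $i$, the coordinates belonging to edges at $i$ are \emph{live} and have interval $[-1,1]$. The other main coordinates have interval $\{0\}$.

A \emph{test} is a $\{0,\pm1\}$ vector $c$ supported on two or three main coordinates whose positions pairwise differ in at most one bit. We keep one test from each pair $\pm c$. For each test, add three \emph{slack coordinates} per node color. Add also a column of $E$ expressing that $\langle X^i,c\rangle$ equals the sum of these slack coordinates. We have used $O(K\log K)\le k$ coordinates; pad with zero coordinates. Each row of $E$ has $O(\ell)$ nonzeros, so $\|E\|^2=O(\ell)$.

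In row $i$, slack coordinates of other node colors have interval $\{0\}$. The three of its own color are treated as follows.
\begin{itemize}
\item If $\langle X^i,c\rangle=0$ is an equality required at $i$, all three are fixed to $0$.
\item If $i$ checks the clause whose literals are the terms of $\pm\langle X^i,c\rangle$, the first is fixed to this sign $\pm1$ and the other two are live.
\item Otherwise, the number of live ones equals the number of live coordinates in the support of $c$, and the rest are fixed to $0$.
\end{itemize}
With live entries in $\{\pm1\}$, the equation for $c$ can be satisfied exactly when the corresponding requirement holds.

Let $J$ be the identity matrix next to the node--edge incidence matrix, so that
$$\|J^TX\|_F^2=\sum_i\|X^i\|^2+\sum_{\text{edges }ii'}\|X^i+X^{i'}\|^2.$$
Expand this sum by coordinates, and let $R$ be the sum of the maxima of the individual terms over $\cX$. By the colorings, adjacent rows can both be nonzero only on a bundle that joins them. So $\Def(X)=0$ exactly when all live entries are $\pm1$ and the two ends of every bundle agree.

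\emph{Satisfiable case.} Route a satisfying assignment. Where a test has nonzero slack coordinates, fill them with the nonzero terms of $\langle X^i,c\rangle$; for a clause, put the term of its first true literal first. Then $XE=0$ and $\Def(X)=0$.

Each nonzero entry of $X$ depends on the random negations of at most three variables, and changes sign when all of these are reversed. It shares a variable with $O(\ell^2)$ entries. The expectation of $X_{ia}X_{ia'}X_{i'a}X_{i'a'}$ vanishes unless the first factor shares a variable with another factor. Hence $\E\|X^TX\|_F^2\le Nk\cdot O(\ell^2)(N+k+1)$, and Markov's inequality applies.

\emph{Unsatisfiable case.} Round the live entries of $X$ to signs, obtaining $\widehat X$. Then $\|X-\widehat X\|_F^2\le\Def(X)$, and at most $\Def(X)$ bundle positions have disagreeing ends. The number of violated requirements at nodes is at most
$$\|\widehat XE\|_F^2\le2\|XE\|_F^2+O(\ell)\Def(X).$$
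Read an assignment from the first bundle of each source. It violates $\Omega(W)$ clauses. Each violated clause accounts for a violation at its sink or along one of its three wire paths, and distinct clauses account for distinct violations. This proves \eqref{eq:gridno}.
\end{proof}

\subsection{Simulating Convex Losses by the $\ell_1$ Norm}

A \emph{loss} is a convex function $f:\R\to\R$ with slope $-1$ below $-\tau$ and slope $1$ above $\tau$. If $a\in[-\tau,\tau]$ has distribution function $(1+f')/2$, where $f'$ is the right derivative, then $\E|z-a|-f(z)$ does not depend on $z$.

\begin{lemma}[From Losses to a Matrix]\label{lem:sim}
Let $\mu$ be a probability vector on a finite set $I$, whose entries are positive multiples of $1/n_0$. Let $f=(f_i)_{i\in I}$ be an efficiently samplable random tuple of losses, let $\cW\subseteq\R^I$ be a subspace, and put
$$v=\inf_{\cU\subseteq\cW,\ \dim\cU\le k}\ \E_f\min_{z\in\cU}\sum_i\mu_if_i(z_i).$$
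For $0<\zeta<1$, one can sample in time $\poly(n_0,k,\tau/\zeta)$ a number $c_0$ and an instance of Problem \ref{prob} with entries in $[-\tau,\tau]$, such that $|\OPT/(nd)-c_0-v|\le\zeta$ with probability $0.99$. The instance is unconstrained if $\cW=\R^I$.
\end{lemma}
\begin{proof}
Let $n$ be a multiple of $n_0$ that exceeds $k(\tau/\zeta)^3$ by a large constant factor, and make $\mu_in$ copies of row $i$. If $\cW\ne\R^I$, the constraint is the image of $\cW$ under copying. To generate a column $a$, draw $f$, and then draw its entries independently from the corresponding distributions. Measure distances in the norm $\|\cdot\|_1/n$.

Fix $f$ and a subspace $\cU'\subseteq\R^n$ of dimension at most $k$. The minimizers over $\cU'$ of $\|z-a\|_1$ and of $\E_a\|z-a\|_1$ lie in the ball of radius $2\tau$. Hoeffding's inequality over a net of this ball, of size $(O(\tau/\zeta))^k$, shows that exchanging $\E_a$ and $\min_z$ changes the value by at most $\zeta/4$. So $\E\dist(a,\cU')$ is within $\zeta/4$ of a constant $c$ plus the loss objective of $\cU'$ on the copied rows.

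The infimum of that objective is $v$. Indeed, copying a subspace preserves its value. Conversely, restricting $\cU'$ to one random copy of each row does not increase its value in expectation.

The function $\dist(a,\cU')$ is bounded by $\tau$, and is $2\tau\sqrt n$-Lipschitz in the orthogonal projection onto $\cU'$. By Hoeffding's inequality over a net of projections, $d=\poly(n,\tau/\zeta)$ independent columns estimate its mean within $\zeta/4$ for all $\cU'$ at once. Finally, estimate $c$ within $\zeta/4$ by sampling, and round the entries within $\zeta/4$.
\end{proof}

\subsection{The Hard Instance}

Let $H\in\{\pm1\}^{N\times k}$ consist of $k$ columns of a Hadamard matrix. There are $2N$ \emph{data rows}. The intended factor on them is
$$U_X=\begin{pmatrix}H\\\theta X\end{pmatrix},\qquad X\in\cX.$$
There is also a multiset of \emph{auxiliary rows}, which depends on the case.
\begin{enumerate}
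\item[(a)] They are indexed by a $2\ell$-wise independent sample space of vectors $r\in\{\pm1\}^k$. The intended factor has row $r$ there. There is no constraint.
\item[(b)] Choose $\sigma$ uniformly among the powers of $4$ in $[1,2N]$. Choose a $2\ell$-wise independent $\xi\in\{0,1\}^{2N}$ with means $\sigma/(2N)$, and independently a $2\ell$-wise independent $\chi\in\{\pm1\}^{2N}$. Each outcome is a row. The subspace $\cW$ requires its value to be $g(w)=\sigma^{-1/2}\sum_i\xi_i\chi_iw_i$, where $w$ is the vector on the data rows.
\end{enumerate}
Standard sample spaces based on polynomials have size $N^{O(\ell)}$.

Unless specified otherwise, a row has the loss $\dist(z,[-\tau,\tau])$. There are three types of columns.
\begin{itemize}
\item \textbf{Sparse probe.} Choose $c$ uniformly among the columns of $\Pi=[I_k\ \ E]$. Let the box $\mathcal B_c\subseteq\R^{2N}$ be $\{Hc\}\times\prod_i\theta I_{ia}$ if $c=e_a$, and the single point $(Hc,0)$ if $c$ is a column of $E$. The loss on a data row is the distance to the corresponding interval of $\mathcal B_c$.
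\item \textbf{Dense probe.} Choose $c$ uniformly in $\{\pm1/\sqrt k\}^k$.
\item \textbf{Reward.} Choose a uniform sign vector $h$ and put $t=\beta(0,Jh)\in\R^{2N}$. The loss on data row $i$ equals $\kappa z^2/2-t_iz$ on $[-\tau,\tau]$. This extends to a loss because $\kappa\tau+|t_i|\le1$.
\end{itemize}
In case (a), both kinds of probe give auxiliary row $r$ the loss $|z-\operatorname{clip}\langle r,c\rangle|$, where $\operatorname{clip}$ truncates to $[-\tau,\tau]$.

The cost of a vector for a column is its average loss on the data rows plus its average loss on the auxiliary rows. For a feasible subspace $\cU$, let $\val(\cU)$ be the sum over the three types of the expected minimum cost of a vector in $\cU$. Thus $\val/6$ is an objective of the form in Lemma \ref{lem:sim}.

Let $G=0\oplus JJ^T$, and let $P_X$ be the orthogonal projection onto $\col(U_X)$. Put
$$M=\theta^2X^TX/N,\qquad S(X)=\tr\big(M^2(I+M)^{-1}\big),\qquad v_0=-\gamma\theta^2R/(Nk).$$
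We have $U_X^TU_X=N(I+M)$, so $\tr(P_XG)=\frac{\theta^2}{N}\tr\big((I+M)^{-1}X^TJJ^TX\big)$. Using $(I+M)^{-1}=I-M(I+M)^{-1}$ and $I\preceq JJ^T\preceq O(1)I$, we obtain
\begin{equation}\label{eq:trace}
\tr(P_XG)=\frac{\theta^2R}{N}-\frac{\theta^2\Def(X)}N-\Theta(S(X)).
\end{equation}

\begin{lemma}[Completeness]\label{lem:yes}
If $X$ is as in the satisfiable case of Lemma \ref{lem:grid}, then the span $\cU$ of the intended factor has $\val(\cU)\le v_0+O(\gamma\ell^{-10})$.
\end{lemma}
\begin{proof}
For a probe, use the coefficient vector $c$. For sparse probes, $U_Xc\in\mathcal B_c$ because $XE=0$. For a reward column, use the coefficients $U_X^+t/\kappa$, which give $P_Xt/\kappa$ on the data rows. The quadratic formula for the loss then has expected average
$$-\frac{\E\|P_Xt\|^2}{4\kappa N}=-\frac\gamma k\tr(P_XG).$$

All remaining costs are bounded by a constant times $\E(|z|-\tau)_+$, where $z$ is the value used in a random data or auxiliary row. We claim that $(\E|z|^{2\ell})^{1/2\ell}=O(\ell)$. The data rows and the rows $r$ of the factor have entries in $[-1,1]$, so sparse probes give them values $O(1)$. Dense probes give them Rademacher sums with coefficient norm at most $1$. Since $\|U_X^+\|\le N^{-1/2}$, reward columns give them Rademacher sums with coefficient norm $O(\beta)$. In particular, for a reward column the largest data value has $L_{2\ell}$ norm $O(\beta\sqrt\ell)\le1$.

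In case (b), use the zero vector for dense probes. For the other columns, Bernstein's moment bound gives $(\E|g(w)|^{2\ell})^{1/2\ell}=O(\ell)\|w\|_\infty$ for fixed $w$. This proves the claim. As $\tau=\ell^2$, the remaining costs are $N^{-\omega(1)}$.

Finally, $S(X)\le\tr M^2=O(\theta^4\ell^2k)=O(k\ell^{-10})$, and \eqref{eq:trace} completes the proof.
\end{proof}

\subsection{Soundness}

Fix a feasible $\cU$. Let $\cU_0\subseteq\R^{2N}$ be its restriction to the data rows, and let $P$ be the orthogonal projection onto $\cU_0$.

\begin{lemma}[Bounding the Reward]\label{lem:reward}
The reward columns contribute at least $-\frac\gamma k\tr(PG)-N^{-2}$ to $\val(\cU)$.
\end{lemma}
\begin{proof}
Each coordinate of $t-Pt$ is a Rademacher sum with coefficient norm $O(\beta)$. So $\|t-Pt\|_\infty\le1$ except with probability $N^{-3}$, and in the exceptional case the cost is at least $-\tau$. Otherwise, write $w\in\cU_0$ as $w'+w''$ with $w'=\operatorname{clip}(w)$. Since $t-Pt$ is orthogonal to $w$, the total loss on the data rows is
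$$\frac\kappa2\|w'\|^2-\langle t,w'\rangle+\|w''\|_1=\frac\kappa2\|w'\|^2-\langle Pt,w'\rangle+\langle t-Pt,w''\rangle+\|w''\|_1\ge-\frac{\|Pt\|^2}{2\kappa}.$$
Divide by $2N$ and take expectations.
\end{proof}

Suppose from now on that $\val(\cU)\le\gamma$. Probe costs are nonnegative and $\tr(PG)=O(k)$. So by Lemma \ref{lem:reward}, each type of probe has expected cost at most some $\eta=\Theta(\beta^2\kappa)$. For each probe $c$, fix a minimizer $z(c)\in\cU$, with data part $w(c)$. Let $T$ be the matrix whose column $T_c$, for each sparse probe $c$, is the point of $\mathcal B_c$ nearest to $w(c)$. Then
$$T=[\,U_X\ \ T'\,]\ \text{ for some }X\in\cX,\qquad\text{where }T'=\begin{pmatrix}HE\\0\end{pmatrix}.$$
The matrix $T$ has at most $2k$ columns, and its entries are $O(1)$.

\begin{lemma}[From $\ell_1$ Error to Nuclear Norm Error]\label{lem:nuc}
Some matrix $F$ with columns in $\cU_0$ satisfies $\|F-T\|_*\le\nu k\sqrt N$, where $\nu=O(\ell^2\beta)=O(\ell^{-19})$.
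\end{lemma}
\begin{proof}[Proof in case (a)]
\emph{Reading off coefficients.} Consider the space of functions on the auxiliary rows spanned by the restrictions of $\cU$ and by the linear functions $r\mapsto\langle r,c\rangle$. Its dimension is at most $2k$. Let $s$ be the sum of the absolute values of an Auerbach basis for the norm $\E|f|$. Then $\E s\le2k$, and $|f|\le s\,\E|f|$ pointwise for every $f$ in the space.

The event $\mathcal G=\{s\le200k\}$ has probability at least $0.99$. Since $\E\langle r,x\rangle^4\le3\|x\|^4$, Cauchy--Schwarz gives $\Sigma:=\E[1_{\mathcal G}rr^T]\succeq I/2$. Define the linear map $Qf=\Sigma^{-1}\E[1_{\mathcal G}f(r)r]$. It sends $\langle\cdot,c\rangle$ to $c$. By H\"older's inequality with exponent $2\ell$ and Khintchine's inequality,
$$\|Qf\|\le2\sqrt{2\ell}\,(200k)^{1/2\ell}\,\E|f|=O(\sqrt\ell)\,\E|f|.$$
This is the usual level-one inequality from Fourier analysis.

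Apply $Q$ to vectors of $\cU$ through their auxiliary parts, and put $y(c)=Qz(c)$. For each type of probe, $\E\|y(c)-c\|\le\delta$ with $\delta=O(\sqrt\ell\,\eta)$; the clipping contributes only $N^{-\omega(1)}$. Since $N\ge k^2$, we have $\kappa\le k^{-1/2}$, and so $\delta\le1/(4\sqrt k)$. For dense probes, Khintchine's inequality now gives
\begin{equation}\label{eq:kh}
\E|\langle u,y(c)\rangle|\ge\frac{\|u\|}{2\sqrt k}-\delta\|u\|\ge\frac{\|u\|}{4\sqrt k}\qquad\text{for all }u\in\R^k.
\end{equation}
Hence $Q$ maps $\cU$ onto $\R^k$, and it is a bijection because $\dim\cU\le k$. There is therefore a $2N\times k$ matrix $U$ such that every $z\in\cU$ has data part $UQz$. We take $F=U\Pi$.

\emph{Heavy rows.} Put $\rho=8\tau\sqrt k$, and call data row $i$ heavy if $\|U^i\|>\rho$. By \eqref{eq:kh}, such a row has expected loss at least $\|U^i\|/(8\sqrt k)$ on dense probes. Thus the norms of the heavy rows of $U$ sum to at most $16\eta N\sqrt k$. We have $\|\Pi\|=O(\sqrt\ell)$ and $\|T^i\|=O(\sqrt k)$. So the heavy rows of $F-T$ have nuclear norm
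$$O(\sqrt\ell\,\eta N\sqrt k)=O(\sqrt\ell\,\beta^2)\,k\sqrt N.$$

\emph{Light rows.} Restrict all matrices to the other data rows. Column $c$ of $F-T$ is $U(c-y(c))+(w(c)-T_c)$. Since now $\|U\|\le\rho\sqrt{2N}$, the Euclidean norms of the first terms sum to $O(\rho\delta)k\sqrt N$, and $\rho\delta=O(\ell^{2.5}\beta^2)$.

The second terms have total $\ell_1$ norm at most $4Nk\eta$, and $\|w(c)-T_c\|_\infty=O(\rho)(1+\|y(c)-c\|)$. By $\|x\|^2\le\|x\|_1\|x\|_\infty$ and Cauchy--Schwarz, their Euclidean norms sum to $O(\sqrt{\rho\eta})k\sqrt N$. Finally, $\sqrt{\rho\eta}=O(\ell\beta)$.
\end{proof}

\begin{proof}[Proof in case (b)]
Let $w\in\R^{2N}$ have auxiliary loss $\omega=\E(|g(w)|-\tau)_+$. Fix $x\ge4\tau$, and suppose that a fraction $\mu_x>0$ of the entries have $|w_i|\ge x$. Let $\sigma$ be the largest power of $4$ not exceeding $\min(x^2/(16\tau^2),1/\mu_x)$. This scale is chosen with probability at least $1/\ell$.

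By pairwise independence, $\xi$ selects one of these entries with probability at least $\sigma\mu_x/2$. If it does, the Paley--Zygmund inequality gives $|g(w)|\ge x/(2\sqrt\sigma)\ge2\tau$ with probability at least $3/16$ over $\chi$. Therefore
$$\ell\omega=\Omega(x\sqrt\sigma\mu_x)=\Omega\big(\min(x^2\mu_x/\tau,\ x\sqrt{\mu_x})\big).$$
So $x\sqrt{\mu_x}\le D$ for all $x\ge4\tau$, where $D=O(\sqrt{\tau\ell\omega}+\ell\omega)$. In particular, every entry with $|w_i|\ge4\tau$ has $|w_i|\le D\sqrt{2N}$. The entries below $D$ contribute at most $D^2$ to the mean square, and the others occupy $O(\ell)$ dyadic ranges. Hence
$$\frac1{2N}\sum_{i:\,|w_i|\ge4\tau}w_i^2=O(\ell D^2).$$

Let $F$ have columns $w(c)$, and let $\eta_c$ be the cost of the sparse probe $c$. On entries with $|w_i(c)|<4\tau$, the squared distance to $T_c$ is at most $5\tau$ times the loss. Together with the last display, this gives
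$$\|w(c)-T_c\|=O(\sqrt N)\big(\ell^2\sqrt{\eta_c}+\ell^{3/2}\eta_c\big).$$
Sum over $c$ and use $\E\eta_c\le\eta=O(\beta^2)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
If the formula is unsatisfiable, then every feasible $\cU$ has $\val(\cU)\ge v_0+\Omega(\gamma\ell^{-9})$.
\end{lemma}
\begin{proof}
Since $v_0\le0$, we may assume $\val(\cU)\le\gamma$. Take $F=[F_1\ \ F']$ from Lemma \ref{lem:nuc}, split in the same way as $T$. We have $(I-P)F=0$ and $\|U_X^+\|\le N^{-1/2}$, so
$$\tr\big((I-P)P_X\big)=\tr\big((I-P)(U_X-F_1)U_X^+\big)\le\nu k.$$
Since $\tr P\le k=\tr P_X$, it follows that $\|P-P_X\|_F^2\le2\nu k$. In the same way, $\|(I-P)T'\|_F^2\le\|T'\|\,\|T'-F'\|_*$. As $\|T'\|^2=O(\ell N)$, these two bounds give
$$\|(I-P_X)T'\|_F^2=O(\ell\nu Nk).$$
The squared distance from $(Hc,0)$ to $\col(U_X)$ is $N\min_y(\|c-y\|^2+y^TMy)=Nc^TM(I+M)^{-1}c$. Since $M(I+M)^{-1}=M-M^2(I+M)^{-1}$, summing over the columns of $E$ gives
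$$\frac{\theta^2}N\|XE\|_F^2=\tr(E^TME)\le O(\ell\nu k)+O(\ell)S(X).$$
Multiply \eqref{eq:gridno} by $\theta^2/N$ and substitute this bound. Because $\ell\nu=o(\ell^{-8})$, we obtain
$$\frac{\theta^2\Def(X)}N+S(X)=\Omega(k\ell^{-9}).$$
On the other hand, $|\tr((P-P_X)G)|\le\|G\|\sqrt{2k}\,\|P-P_X\|_F=O(k\ell^{-9.5})$. By \eqref{eq:trace}, we conclude that $\tr(PG)\le\theta^2R/N-\Omega(k\ell^{-9})$. Lemma \ref{lem:reward} finishes the proof, since $N^{-2}=o(\gamma\ell^{-9})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Apply Lemma \ref{lem:sim} to $\val/6$ with $\zeta=\gamma\ell^{-10}$. This takes time $N^{O(\ell)}=2^{O(\Lambda^2)}$, and the entries of $A$ have $O(\Lambda)$ bits. An error of $\eps\|A\|_1$ changes $\OPT/(nd)$ by at most $\eps\tau\le\kappa\ell^{-53}\le\zeta$. By Lemmas \ref{lem:yes} and \ref{lem:no}, comparing the estimate with
$$nd\Big(c_0+\frac{v_0+\gamma\ell^{-9.5}}6\Big)$$
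decides satisfiability. The failure probability from Lemmas \ref{lem:grid} and \ref{lem:sim} is at most $0.11$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABH} P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
\bibitem{Ban} F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019.
\bibitem{Benes} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{CD} X. Chen, M. Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. COLT 2021.
\bibitem{DDHKM} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.} 38, 2009.
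\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2, 2006.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{GV} N. Gillis, S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \emph{Math. Oper. Res.} 43, 2018.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
\bibitem{MW} A. V. Mahankali, D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA 2021; arXiv:2007.10307.
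\bibitem{Marx} D. Marx. Can you beat treewidth? \emph{Theory of Computing} 6, 2010.
\bibitem{PY} C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{PPP} A. Parulekar, A. Parulekar, E. Price. L1 regression with Lewis weights subsampling. RANDOM 2021.
\bibitem{PS} A. Polishchuk, D. A. Spielman. Nearly-linear size holographic proofs. STOC 1994.
\bibitem{SWZ} Z. Song, D. P. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC 2017.
\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 1990.
\bibitem{WY} D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC 2023.
\end{thebibliography}

\end{document}
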